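\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\FF}{\mathbb F}
\newcommand{\fq}{{\mathbb F}_q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\gk}{\kappa}
\newcommand{\gd}{\delta}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\rs}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The Rank-Metric $\gk$-Bound for Index Coding\\ With Coded Side Information}
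\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In index coding with coded side information (ICCSI), a sender broadcasts $\fq$-linear combinations of $n$ packets to users who hold and request other such combinations. Without noise, the optimal length of such a code is the {\em min-rank} $\gk$ of the instance. For Hamming errors, the {\em $\gk$-bound} turns this into an upper bound on the length needed to correct $\gd$ errors. Byrne and Calderini left open its analogue for rank-metric errors, where the redundancy has to lie in the message space. We show that the analogue is a trade-off between length and the rate of that space.

Suppose that the message space is fixed before the instance is known, and let $n\to\infty$ with $\gk,\gd\ge1$ fixed. The direct analogue of the $\gk$-bound, that length $\gk+2\gd$ suffices for every instance of min-rank at most $\gk$, can be achieved at rate $1/(\gk+2\gd)$ and at no higher rate. For any rate $r\in(0,1)$, explicit message spaces give length $\lceil(\gk+2\gd-1)/(1-r)\rceil$, with Gabidulin decoding. We prove that this worst-case length is exactly optimal among concatenated codes, meaning those whose errors can be removed without side information. Without that restriction we prove the lower bound $\gk/(1-r)+2\gd-1$. These lower bounds hold over every finite field, for every packet length, and for nonlinear message spaces.
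\end{abstract}

\section{Introduction}

Index coding goes back to Birk and Kol \cite{BK}. A sender has to satisfy the requests of several users by a single broadcast, and can shorten it by exploiting what each user already knows. Bar-Yossef {\em et al.} \cite{BBJK} identified the optimal scalar linear length with a min-rank. In the ICCSI problem \cite{SDS}, both the requests and the side information are linear combinations of packets. Byrne and Calderini \cite{BC} showed that a generalized min-rank $\gk(\cI)$ gives the optimal $\fq$-linear length for such an instance $\cI$.

Error-correcting index codes (ECICs) were introduced by Dau, Skachek and Chee \cite{DSC}. Their $\gk$-bound states that $\gd$ Hamming errors can be corrected with the length of a shortest linear code of dimension $\gk(\cI)$ and distance $2\gd+1$. It is proved by concatenating that code with an optimal index code. Byrne and Calderini extended it to coded side information, and also introduced ECICs for the rank metric. For these they proved an $\alpha$-bound, a Singleton bound and a random coding bound, and they left open whether there is a $\gk$-bound \cite[Section IV-B]{BC}.

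The difficulty lies in the form of the encoder. The data is a matrix $X\in\fq^{n\times t}$ whose rows are the packets. Like a relay in a linearly coded network, the sender transmits $LX$ for a matrix $L$ over $\fq$. If it could multiply packets by elements of $\FF_{q^t}$, then concatenation with a Gabidulin code would give length $\gk+2\gd$ whenever $t\ge\gk+2\gd$. Multiplication by a matrix over $\fq$, however, never increases rank distance. The redundancy must therefore be present in the data, and in \cite{BC} the matrix $X$ is drawn from a {\em message space} $\cM$ that is itself a rank-metric code. For multicast, one maximum rank distance (MRD) code at the source works without knowledge of the network code \cite{SKK}. We ask how large a single message space can be if it is to allow a short ECIC for every instance of small min-rank.

This question is related to locality. Kadhe {\em et al.} \cite{KEDS} studied rank-metric codes in which each coordinate lies in a short local rank-metric code. Garnier {\em et al.} \cite{GLNZ} recently gave a basis-free definition, in which each single linear combination of coordinates can be recovered from a small subspace not containing it. Our problem requires local protection for every $\gk$-dimensional space of linear combinations. We know of no earlier determination of the rate that this allows for $\gk>1$.

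\subsection{Our Contribution}

Let $\rho(\gk,\gd,N)$ be the largest asymptotic rate, as $n\to\infty$, of a message space over which every instance of min-rank at most $\gk$ has an $\fq$-linear ECIC of length $N$ correcting $\gd$ rank errors. We call an ECIC {\em concatenated} if its possible broadcasts form a code of rank distance at least $2\gd+1$. As in the Hamming $\gk$-bound, a user can then remove the error first and decode its request afterwards. Let $\rho^c(\gk,\gd,N)$ be the corresponding rate when only concatenated ECICs are allowed. Formal definitions are in Section \ref{sec:model}.

\begin{theorem}\label{th:main}
Let $q$ be a prime power and let $\gk,\gd\ge1$. If $N<\gk+2\gd$ then $\rho(\gk,\gd,N)=0$. Moreover,
\begin{equation}\label{eq:main1}
\rho(\gk,\gd,\gk+2\gd)=\frac1{\gk+2\gd},
\end{equation}
and for every $N\ge\gk+2\gd$,
\begin{equation}\label{eq:main2}
1-\frac{\gk+2\gd-1}{N}\;=\;\rho^c(\gk,\gd,N)\;\le\;\rho(\gk,\gd,N)\;\le\;1-\frac{\gk}{N-2\gd+1}.
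\end{equation}
\end{theorem}

Equation \eqref{eq:main1} gives the exact rate up to which the direct analogue of the $\gk$-bound can hold. By \eqref{eq:main2}, at any rate $r\in(0,1)$ there is a $\gk$-bound of the form
$$N\le\left\lceil\frac{\gk+2\gd-1}{1-r}\right\rceil ,$$
and the coefficient $1/(1-r)$ of $\gk$ cannot be reduced. Thus correcting even one rank error multiplies the worst-case length by a constant greater than $1$, whereas one Hamming error costs only $O(\log\gk)$ further packets.

For ECICs that are not concatenated and have length above $\gk+2\gd$, our bounds do not meet. In terms of length they differ by $(2\gd-1)r/(1-r)$ before rounding, which does not depend on $\gk$. We also treat message spaces chosen after the instance, in Proposition \ref{prop:large}.

The construction, in Section \ref{sec:upper}, uses known ingredients. Its message space is a direct sum of Gabidulin codes, essentially the highest-rate case of \cite[Construction 1]{KEDS}. The encoder is found by interpolation, in the manner of Lagrange coded computing \cite{Yu}. The analysis rests on the fact that a product of Gabidulin codes is a Gabidulin code, which has been used for private information retrieval in \cite{TWH} and \cite[Corollary 11]{MP}.

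The main work is in the converse bounds of Section \ref{sec:lower}. For $\gk=1$, the value of $\rho^c$ is the familiar rate of codes with locality, and follows from the greedy argument of \cite{GHSY,PKLK}. For larger $\gk$ that argument gives only $N\ge\gk-1+2\gd/(1-r)$ (see Proposition \ref{prop:linear}), which does not detect the factor multiplying $\gk$. We obtain that factor by counting the encoders needed for the $q^{\gk n}$ possible lists of requests. No assumption is made on how the encoder depends on the requests.

\section{Preliminaries}

Throughout, $\gk,\gd\ge1$ are integers, $[n]=\{1,\dots,n\}$ and $y^+=\max\{y,0\}$. The row space of a matrix $A$ is $\rs A$. For subspaces $U,W$ of $\fq^n$ we put
$$\dim(W\mid U)=\dim(U+W)-\dim U.$$
Two matrices of the same size are {\em congruent modulo $U$} if the rows of their difference lie in $U$.

We identify $\fq^t$ with $\FF_{q^t}$, and so $\fq^{N\times t}$ with $\FF_{q^t}^N$. A {\em linearized polynomial} of $q$-degree less than $\ell$ has the form $f(y)=\sum_{j<\ell}c_jy^{q^j}$ with $c_j\in\FF_{q^t}$. If $f\neq0$, its roots form an $\fq$-space of dimension less than $\ell$. Let $\beta_1,\dots,\beta_N\in\FF_{q^t}$ be linearly independent over $\fq$ and let $\ell\le N$. The vectors $(f(\beta_1),\dots,f(\beta_N))$ form an $[N,\ell]$ {\em Gabidulin code}, whose non-zero words have rank at least $N-\ell+1$ \cite{Del,Gab}.

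A {\em message space} is any non-empty set $\cM\subset\fq^{n\times t}$. Its {\em rate} is $\log_q|\cM|/(nt)$, and $\cM^\triangle=\{X-X':X,X'\in\cM\}$. We say that $U$ {\em determines} $W$ if every $Z\in\cM^\triangle$ with $UZ=0$ satisfies $WZ=0$. This relation is transitive. The vectors determined by $U$ form a subspace $\cl(U)\supset U$, and $\cl(\cl(U))=\cl(U)$.

Let $X$ be uniform on $\cM$. We write $h(U)$ for the entropy of $(uX)_{u\in U}$, with logarithms to base $q^t$, and put $h(W\mid U)=h(U+W)-h(U)$. For linear $\cM$ this is the usual $q$-polymatroid of the code (see \cite{GJ}). In general $h$ is monotone and subadditive, and
$$h(\fq^n)=\frac{\log_q|\cM|}{t},\qquad 0\le h(W\mid U)\le\dim(W\mid U).$$
Moreover, $h(W\mid U)=0$ if and only if $U$ determines $W$. In all of this notation a matrix or a vector may stand for its row space.

\section{Rank-Metric Error Correction in the ICCSI Problem}\label{sec:model}

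\subsection{The Worst-Case Length over a Message Space}

In an instance $\cI$, the sender holds $X\in\cM$. User $i$ holds $V^{(i)}X$ and requests $R_iX$, where $R_i\in\fq^n$ lies outside $\cX^{(i)}=\rs{V^{(i)}}$. We use two facts from \cite[Sections III and IV-A]{BC}.
\begin{enumerate}
\item The min-rank $\gk(\cI)$ is the least number of rows of a matrix $K$ over $\fq$ such that $R_i\in\rs K+\cX^{(i)}$ for all $i$.
\item A matrix $L\in\fq^{N\times n}$ allows every user to recover its request from $LX+E$, for all $X\in\cM$ and all $E$ of rank at most $\gd$, if and only if
\begin{equation}\label{eq:crit}
\rk(LZ)\ge2\gd+1\quad\text{whenever } Z\in\cM^\triangle,\ V^{(i)}Z=0\text{ and }R_iZ\ne0\text{ for some }i.
\end{equation}
\end{enumerate}
A matrix satisfying \eqref{eq:crit} is an {\em $(\cI,\gd)$-ECIC of length $N$ over $\cM$}. Every ECIC in this paper is of this form.

\begin{definition}
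We say that $L$ {\em protects} a matrix $K$ if $\rk(LZ)\ge2\gd+1$ for all $Z\in\cM^\triangle$ with $KZ\ne0$. An ECIC $L$ is {\em concatenated} if it protects itself, that is, if distinct elements of $L\cM$ are at rank distance at least $2\gd+1$.
\end{definition}

\begin{definition}
Let $\cN_\cM(\gk,\gd)$ be the least $N$ such that every instance $\cI$ with $\gk(\cI)\le\gk$ has an $(\cI,\gd)$-ECIC of length $N$ over $\cM$, or $\infty$ if there is no such $N$. Set
$$\rho(\gk,\gd,N)=\limsup_{n\to\infty}\ \sup\left\{\frac{\log_q|\cM|}{nt}\;:\;t\ge1,\ \cM\subset\fq^{n\times t},\ \cN_\cM(\gk,\gd)\le N\right\}.$$
We define $\cN^c_\cM(\gk,\gd)$ and $\rho^c(\gk,\gd,N)$ in the same way, using concatenated ECICs only.
\end{definition}

A code can always be lengthened by zero rows. For a non-zero matrix $K$, let $\cI_K$ be the instance whose users have no side information and request the vectors of a basis of $\rs K$.

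\begin{lemma}\label{lem:reduce}
We have $\cN_\cM(\gk,\gd)\le N$ if and only if every $K\in\fq^{\gk\times n}$ is protected by some $L_K\in\fq^{N\times n}$. We have $\cN^c_\cM(\gk,\gd)\le N$ if and only if each $L_K$ can be chosen to protect itself as well.
\end{lemma}

\begin{proof}
The instance $\cI_K$ has min-rank $\rk(K)$, and its ECICs are exactly the matrices that protect $K$. For $K=0$ we may take $L_K=0$. Conversely, let $\gk(\cI)\le\gk$ and choose $K\in\fq^{\gk\times n}$ with $R_i\in\rs K+\cX^{(i)}$ for all $i$. If $V^{(i)}Z=0$ and $R_iZ\neq0$ then $KZ\ne0$. Hence $L_K$ satisfies \eqref{eq:crit}.
\end{proof}

The lower bounds use protection through the following lemma.

\begin{lemma}\label{lem:local}
Let $L$ protect $K$, let $U$ be a subspace of $\fq^n$, and put $y=\dim(L\mid U)$.
\begin{enumerate}[(i)]
\item If $y\le2\gd$ then $U$ determines $K$. In particular, $L$ determines $K$.
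\item If $L$ protects itself then $h(L\mid U)\le(y-2\gd)^+$.
\item If $\cM$ is $\FF_{q^t}$-linear and $U$ does not determine $K$, then $h(L\mid U)\le y-2\gd$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $Z\in\cM^\triangle$ and $UZ=0$, then $\rk(LZ)\le y\le 2\gd$, so $KZ=0$.

(ii) Choose $U'\supset U$ of codimension $\min\{y,2\gd\}$ in $U+\rs L$. By (i), $U'$ determines $L$. Hence $h(L\mid U)=h(U'\mid U)\le(y-2\gd)^+$.

(iii) In this case $h$ takes integer values. Let $v\in\rs K\setminus\cl(U)$ and $W=U+\rs L$. Among the subspaces between $U$ and $W$ that do not determine $v$, let $T$ be maximal. For $u\in W\setminus T$ we have
$$h(T+\rs{u,v})=h(T+\rs u)\le h(T)+1=h(T+\rs v).$$
So $T+\rs v$ determines $W$, and $h(W\mid T)\le1$. By (i), $\dim(W\mid T)\ge2\gd+1$. Therefore $h(W\mid U)\le(y-2\gd-1)+1$.
\end{proof}

\subsection{Message Spaces of Nearly Maximal Size}

We first consider two other ways of reading the question in \cite{BC}: one may take $\cM$ to be an MRD code, or choose $\cM$ after seeing the instance. Both have short answers.

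\begin{proposition}\label{prop:large}
Let $t\ge n\ge4\gd$, and consider message spaces of minimum rank distance at least $2\gd+1$.
\begin{enumerate}[(i)]
\item If $|\cM|=q^{(n-2\gd)t}$ and $K\ne0$, then every $(\cI_K,\gd)$-ECIC over $\cM$ has length at least $n$.
\item If $\cM$ is $\FF_{q^t}$-linear of dimension greater than $n-4\gd$ and $\rk(K)\ge2\gd$, then every $(\cI_K,\gd)$-ECIC over $\cM$ has length greater than $n-2\gd$.
\item For each $\cI$ there is an $\FF_{q^t}$-linear $\cM$, depending on $\cI$ and of dimension at least $n-4\gd$, over which there is an $(\cI,\gd)$-ECIC of length $\gk(\cI)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Suppose that $Lz=0$ for a column vector $z\ne0$. Choose a space $Y$ of column vectors, of dimension $2\gd+1$, with $z\in Y$ and $KY\ne0$. Since $|\cM|>q^{(n-2\gd-1)t}$, some non-zero $Z\in\cM^\triangle$ has all its columns in $Y$. These columns span $Y$, by the minimum distance of $\cM$. Then $KZ\neq0$ and $\rk(LZ)\le2\gd$, so $L$ does not protect $K$.

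(ii) The identity matrix protects itself, so Lemma \ref{lem:local}(ii) gives $h(\fq^n\mid U)\le(n-\dim U-2\gd)^+$ for all $U$. If $h(K)=0$, then taking $U=\rs K$ gives $h(\fq^n)\le n-4\gd$, a contradiction. Otherwise, any $L$ protecting $K$ has $h(L)\le\rk(L)-2\gd$, by Lemma \ref{lem:local}(iii). If also $\rk(L)\le n-2\gd$, then taking $U=\rs L$ gives the same contradiction.

(iii) Let $K$ be an optimal error-free encoder, with $\gk=\gk(\cI)$ rows. Let $\cG$ and $\cG'$ be Gabidulin codes with parameters $[n,n-2\gd]$ and $[\gk,(\gk-2\gd)^+]$. Take $\cM=\{X\in\cG:KX\in\cG'\}$ and $L=K$.
\end{proof}

By (i), no function of $\gk$ and $\gd$ alone bounds the length over MRD message spaces of distance $2\gd+1$. The same therefore holds if one encoder has to work over all message spaces of that distance. The solution in (iii) requires the data to be encoded with the requests and side information already known. From now on, one message space has to serve all instances.

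\section{A $\gk$-Bound for the Rank Metric}\label{sec:upper}

For $N\ge\gk+2\gd$ we write
$$k=N-\gk-2\gd+1\ge1.$$

\begin{theorem}[$\gk$-bound]\label{th:upper}
Let $N\ge\gk+2\gd$ divide $n$ and $t$. There is an $\FF_{q^t}$-linear message space $\cM\subset\fq^{n\times t}$, of rate $k/N$ and minimum rank distance at least $\gk+2\gd$, such that $\cN^c_\cM(\gk,\gd)\le N$.
\end{theorem}

\begin{proof}
Put $b=n/N$ and identify $\fq^n$ with $\FF_{q^N}^b$. Note that $\FF_{q^N}\subset\FF_{q^t}$. A matrix $X$ corresponds to the $\fq$-linear map $x:u\mapsto uX$ from $\FF_{q^N}^b$ to $\FF_{q^t}$. Let $\cM$ consist of the maps
$$x(u_1,\dots,u_b)=\sum_{i=1}^b\sum_{j=0}^{k-1}c_{ij}u_i^{q^j},\qquad c_{ij}\in\FF_{q^t}.$$
If some $c_{ij}$ is non-zero, then the restriction of $x$ to the $i$th coordinate has rank at least $N-k+1=\gk+2\gd$. This gives the minimum distance, and shows that $|\cM|=q^{tbk}$.

Let $K\in\fq^{\gk\times n}$ have rows $K_1,\dots,K_\gk\in\FF_{q^N}^b$, and fix a basis $\beta_1,\dots,\beta_N$ of $\FF_{q^N}$ over $\fq$. The Moore matrix $(\beta_s^{q^l})$, with $s\in[\gk]$ and $0\le l<\gk$, is invertible. So there are $g_0,\dots,g_{\gk-1}\in\FF_{q^N}^b$ such that
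$$g(y)=\sum_{l=0}^{\gk-1}y^{q^l}g_l\qquad\text{satisfies}\qquad g(\beta_s)=K_s\quad(s\in[\gk]).$$
Let $L_K$ have rows $g(\beta_1),\dots,g(\beta_N)$, regarded as vectors of $\fq^n$. The rows of $L_KX$ are the values of $x\circ g$ at $\beta_1,\dots,\beta_N$. Now $x\circ g$ is a linearized polynomial of $q$-degree at most
$$(k-1)+(\gk-1)=N-2\gd-1.$$
Hence $L_K\cM$ lies in an $[N,N-2\gd]$ Gabidulin code, and $L_K$ protects itself. Its first $\gk$ rows are those of $K$, so it protects $K$ too. The result follows from Lemma \ref{lem:reduce}.
\end{proof}

\begin{remark}
Decoding takes polynomial time. A user decodes one Gabidulin word of length $N$ \cite{Gab}, reads $KX$ from its first $\gk$ rows, and then proceeds as in the error-free case. The theorem also applies to a sender that holds only $V^{(S)}X$, as allowed in \cite{BC}, provided that $V^{(S)}X$ is drawn from the message space above. One treats $V^{(S)}X$ as the data and replaces $\cX^{(i)}$ by $\cX^{(i)}\cap\rs{V^{(S)}}$, which leaves the min-rank unchanged.
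\end{remark}

\begin{example}
Let $q=2$, $\gk=2$, $\gd=1$ and $N=4$. Then $\cM$ consists of the $\FF_{16}$-linear maps and has rate $1/4$. Let $\omega$ generate $\FF_{16}$ over $\FF_2$ and take $\beta_s=\omega^{s-1}$. The rows of $L_K$ are
$$L_1=K_1,\qquad L_2=K_2,\qquad L_{s+2}=(\omega+\omega^2)L_{s+1}+\omega^3L_s\quad(s=1,2).$$
So four transmissions correct one rank error for every instance of min-rank $2$. By Corollary \ref{cor:direct} below, no message spaces of asymptotic rate above $1/4$ have this property.
\end{example}

\section{Lower Bounds on the Worst-Case Length}\label{sec:lower}

We state the lower bounds on length as upper bounds on $|\cM|$. None of the error terms depends on $q$ or $t$.

\subsection{Concatenated Codes}

\begin{theorem}\label{th:conc}
Let $N\ge\gk+2\gd$ and let $\cM\subset\fq^{n\times t}$ satisfy $\cN^c_\cM(\gk,\gd)\le N$. Then
$$\frac{\log_q|\cM|}{t}\le\frac kN\,n+2N+\gk^2(2+\ln n).$$
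\end{theorem}

The proof builds up $\fq^n$ by adding row spaces of encoders one at a time. By Lemma \ref{lem:local}(ii), a step that adds $y$ dimensions adds at most $(y-2\gd)^+$ to the entropy. We need the steps to be both short and numerous. The first lemma provides steps of size at most $N-\gk+1$. The second will subdivide them, so that there are about $\gk n/N$ steps or more.

\begin{lemma}\label{lem:chain}
Let $N\geq\gk$, and suppose that each $K\in\fq^{\gk\times n}$ is determined by a matrix $L_K\in\fq^{N\times n}$. For every subspace $U_0$ there is a strictly increasing chain $U_0\subset U_1\subset\dots\subset U_\ell=\fq^n$ in which each step has one of the following types:
\begin{enumerate}[(a)]
\item $\dim(U_i\mid U_{i-1})=1$;
\item $U_i=U_{i-1}+\rs{L_K}$ for some $K$ not determined by $U_{i-1}$, and $\dim(U_i\mid U_{i-1})\le N-\gk+1$;
\item $U_{i-1}$ determines $U_i$.
\end{enumerate}
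At most $(\gk-1)(1+\gk\ln n)$ steps are assigned type (a).
\end{lemma}

\begin{proof}
We proceed in rounds. Suppose that the current space $U$ has codimension $c>0$, and choose a complement $U'$. Sort the $q^{\gk c}$ matrices $K$ with rows in $U'$ according to the first $\gk-1$ rows of $L_K$ modulo $U$. There are at most $q^{(\gk-1)c}$ classes, so some class $\cK$ has at least $q^c$ members. The rows of these members span a subspace of $U'$ of dimension at least $c/\gk$.

Choose one $K\in\cK$ and add the first $\gk-1$ rows of $L_K$ to $U$. This takes at most $\gk-1$ steps of type (a). The current space now contains the first $\gk-1$ rows of $L_K$ for every $K\in\cK$. Go through the members $K$ of $\cK$ in turn. If the current space does not determine $K$, add $\rs{L_K}$, which is a step of type (b). Then add $\rs K$ if it is not yet contained, which is a step of type (c).

The round ends with codimension at most $c(1-1/\gk)$. Hence there are at most $1+\gk\ln n$ rounds.
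\end{proof}

\begin{lemma}\label{lem:branch}
Let $F_0\subset F_1\subset\dots\subset F_s=\fq^n$ be subspaces with $\dim(F_p\mid F_{p-1})=1$ for all $p\in[s]$. Let $\cF\subset\fq^{N\times n}$ be a non-empty set of matrices, no two of which are congruent modulo $F_0$. Then there are a subspace $B$ with $\dim B\le N$, a set $P\subset[s]$ with
$$|P|\ge\frac{\log_q|\cF|}{N}-N,$$
and matrices $L^{(p)}\in\cF$ for $p\in P$, such that
$$\rs{L^{(p)}}\subset F_p+B\qquad\text{and}\qquad\rs{L^{(p)}}\not\subset F_{p-1}+B.$$
\end{lemma}

\begin{proof}
Put $\cF_s=\cF$. Suppose that the members of $\cF_p$ are all congruent modulo $F_p$. They fall into at most $q^N$ classes modulo $F_{p-1}$, and we let $\cF_{p-1}$ be a largest class. The final set $\cF_0$ consists of one matrix $L^{(0)}$, and we put $B=\rs{L^{(0)}}$.

Since $|\cF_{p-1}|\ge q^{-N}|\cF_p|$, at least $(\log_q|\cF|)/N$ indices $p$ satisfy $\cF_{p-1}\ne\cF_p$. At most $N$ indices satisfy $F_p+B=F_{p-1}+B$. Let $P$ consist of the indices of the first kind that are not of the second.

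For $p\in P$ choose $L^{(p)}\in\cF_p\setminus\cF_{p-1}$. The rows of $L^{(p)}-L^{(0)}$ lie in $F_p$, which gives the inclusion. One of these rows, say $u$, is outside $F_{p-1}$, so $F_p=F_{p-1}+\rs u$. If $\rs{L^{(p)}}$ were contained in $F_{p-1}+B$, then so would be $u$. This would give $F_p+B=F_{p-1}+B$, contrary to $p\in P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:conc}]
By Lemma \ref{lem:reduce}, for each $K\in\fq^{\gk\times n}$ we can fix $L_K\in\fq^{N\times n}$ that protects both $K$ and itself. Put $\theta=k/N$. Let $U_0$ have the largest possible dimension subject to $h(U_0)\le\theta\dim U_0$, and put $s=n-\dim U_0$. We may assume that $s>0$.

{\em Step I: there are many different encoders.} Let $L\in\fq^{N\times n}$ and $W=\cl(U_0+\rs L)$. Then $h(W)\le\theta\dim U_0+N$, so the maximality of $U_0$ gives $\dim(W\mid U_0)<N/\theta$. If $L_K$ is congruent to $L$ modulo $U_0$, then $\rs K\subset W$. Among the $q^{\gk s}$ matrices $K$ with rows in a fixed complement of $U_0$, at most $q^{\gk N/\theta}$ satisfy this inclusion. Hence there is a set $\cF$ of encoders $L_K$, pairwise incongruent modulo $U_0$, with
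$$|\cF|\ge q^{\gk(s-N/\theta)}.$$

{\em Step II: the chain.} Take the chain $U_0\subset\dots\subset U_\ell$ of Lemma \ref{lem:chain}, and refine it to a chain $U_0=F_0\subset\dots\subset F_s=\fq^n$ with steps of dimension one. Lemma \ref{lem:branch} gives $B$, $P$ and matrices $L^{(p)}$, with
\begin{equation}\label{eq:P}
|P|\ge\frac{\gk s}{N}-\frac\gk\theta-N.
\end{equation}
Put $j_i=\dim(U_i\mid U_{i-1})$ and $P_i=\{p\in P:U_{i-1}\subsetneq F_p\subset U_i\}$. The sets $P_i$ partition $P$, and $|P_i|\le j_i$.

{\em Step III: the entropy of one step.} We claim that every step of type (b) satisfies
\begin{equation}\label{eq:step}
h(U_i\mid U_{i-1}+B)\le\frac{k}{N-\gk}\,(j_i-|P_i|).
\end{equation}
Let $U_i=U_{i-1}+\rs{L_K}$. Start from $U_{i-1}+B$ and add the spaces $\rs{L^{(p)}}$, $p\in P_i$, in increasing order of $p$. Just before $\rs{L^{(p)}}$ is added, the current space lies in $F_{p-1}+B$. So each addition increases the dimension, and all of them stay within $U_i+B$. Finally, add $\rs{L_K}$ if $U_i+B$ has not yet been reached.

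This gives at least $|P_i|$ additions. Their dimension increments $y$ are positive and have sum at most $j_i\le N-\gk+1$. Each added matrix protects itself, so by Lemma \ref{lem:local}(ii) it increases $h$ by at most $(y-2\gd)^+$. Now
$$(y-2\gd)^+\le\frac{k}{N-\gk}\,(y-1)\qquad\text{for }1\le y\le N-\gk+1,$$
because the left side is convex and the two sides agree at both endpoints. Summing over the additions proves \eqref{eq:step}.

{\em Step IV: summation.} The quantity $h(U_i\mid U_{i-1}+B)$ is at most $1$ for a step of type (a), and is $0$ for a step of type (c). Also $j_i-|P_i|\ge0$ for every $i$. Therefore
\begin{align*}
h(\fq^n)&=h(U_0+B)+\sum_{i=1}^\ell h(U_i\mid U_{i-1}+B)\\
&\le\theta(n-s)+N+(\gk-1)(1+\gk\ln n)+\frac k{N-\gk}(s-|P|).
\end{align*}
By \eqref{eq:P} and $1\le k\le N-\gk$,
$$\frac k{N-\gk}(s-|P|)\le\theta s+\frac{\gk N}{N-\gk}+\frac{kN}{N-\gk}\le\theta s+\gk+\gk^2+N.$$
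The theorem follows, since $2\gk-1\le\gk^2$.
\end{proof}

\subsection{Codes of Length $\gk+2\gd$}

An arbitrary ECIC need only protect the requested packets, and may leave the rest of the broadcast unprotected. At length $\gk+2\gd$ this freedom gives no advantage in the worst case.

\begin{proposition}\label{prop:direct}
If $\cN_\cM(\gk,\gd)\le\gk+2\gd$, then $\cN^c_\cM(\gk,\gd)\le\gk+2\gd$.
\end{proposition}

\begin{proof}
Let $K\in\fq^{\gk\times n}$. Among the $\gk\times n$ matrices that determine $K$, choose $K^*$ with $h(K^*)$ as large as possible. Let $L$ be a matrix with $\gk+2\gd$ rows that protects $K^*$. Then $L$ protects every matrix determined by $K^*$, including $K$. By Lemma \ref{lem:reduce}, it suffices to show that $K^*$ determines $L$.

Let $u\in\rs L$, and choose a subspace $W\subset\rs L$ of dimension $\min\{\gk,\rk(L)\}$ that contains $u$. Its codimension in $\rs L$ is at most $2\gd$. By Lemma \ref{lem:local}(i), $W$ determines $K^*$, and hence $K$. The choice of $K^*$ gives $h(W)\le h(K^*)$, and so
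$$h(W\mid K^*)=h(W+\rs{K^*})-h(K^*)=h(W)-h(K^*)\le0.$$
Thus $K^*$ determines $u$.
\end{proof}

Combining this with Theorem \ref{th:conc} for $k=1$ gives the following.

\begin{corollary}\label{cor:direct}
If $\cM\subset\fq^{n\times t}$ satisfies $\cN_\cM(\gk,\gd)\le\gk+2\gd$, then its rate is at most
$$\frac1{\gk+2\gd}+\frac{2\gk+4\gd+\gk^2(2+\ln n)}{n}.$$
\end{corollary}

\subsection{Codes of Arbitrary Length}

For longer codes that are not concatenated, Lemma \ref{lem:local}(ii) is not available. We show instead that a random subspace of suitable dimension, together with a few randomly chosen encoders, determines the whole message.

\begin{theorem}\label{th:general}
Let $N\ge\gk+2\gd-1$ and $n>100$, and let $\cM\subset\fq^{n\times t}$ satisfy $\cN_\cM(\gk,\gd)\le N$. Then
$$\frac{\log_q|\cM|}{t}\le\left(1-\frac{\gk}{N-2\gd+1}\right)n+(N+2)\lceil\sqrt n\,\rceil.$$
\end{theorem}

\begin{proof}
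Put $a=N-2\gd+1\ge\gk$ and $J=\lceil\sqrt n\,\rceil\ge11$. For each $K\in\fq^{\gk\times n}$ fix $L_K\in\fq^{N\times n}$ protecting $K$, and let $G_K$ consist of its first $a$ rows. Only $2\gd-1$ rows have been deleted, so Lemma \ref{lem:local}(i) shows that
\begin{equation}\label{eq:one}
\dim(G_K\mid W)\le1\quad\Longrightarrow\quad\rs K\subset\cl(W).
\end{equation}

Choose a complete flag $0=F_0\subset\dots\subset F_n=\fq^n$ and matrices $K^{(1)},\dots,K^{(J)}\in\fq^{\gk\times n}$, all uniformly and independently. For $0\le j\le J$ put $S_j=\sum_{i\le j}\rs{G_{K^{(i)}}}$. Let
$$p_0=\lceil(1-\gk/a)n\rceil+3J.$$
We may assume that $p_0\le n$, since otherwise the stated bound is at least $n$. Fix $p$ with $p_0\le p\le n$. We will show that $F_{p-1}+S_J$ determines $F_p$, except with probability at most $(J+1)q^{-J}$.

Write $U=F_p$ and define
$$A_j=\bigcap_T\cl(T+S_j),$$
where $T$ ranges over the hyperplanes of $U$. The subspaces $A_j$ increase with $j$, and $S_j\subset A_j$. Each $W=\cl(T+S_j)$ contains $T+A_j$, so $\dim(U+A_j\mid W)\le1$. Since $\cl(W)=W$, it follows from \eqref{eq:one} that
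\begin{equation}\label{eq:A}
\rs{G_K}\subset U+A_j\quad\Longrightarrow\quad\rs K\subset A_j.
\end{equation}

For $j\in[J]$, let $c_j$ be the codimension of $U+A_{j-1}$. Sort all matrices $K$ according to $G_K$ modulo $U+A_{j-1}$. There are at most $q^{ac_j}$ classes, and they depend only on $U,K^{(1)},\dots,K^{(j-1)}$. Hence, except with probability at most $q^{-J}$, the class of $K^{(j)}$ has at least $q^{\gk n-ac_j-J}$ members. Every $K$ in this class satisfies
$$\rs{G_K}\subset U+A_{j-1}+S_j\subset U+A_j,$$
and so has its rows in $A_j$, by \eqref{eq:A}. Thus, except with probability at most $Jq^{-J}$,
\begin{equation}\label{eq:grow}
\gk\dim A_j\ge\gk n-ac_j-J\qquad\text{for all }j\in[J].
\end{equation}

We claim that \eqref{eq:grow} implies $\dim(U\cap A_J)\ge J$. Suppose not. Then for every $j\in[J]$,
$$c_j\le n-p-\dim A_{j-1}+J\le\frac{\gk n}{a}-2J-\dim A_{j-1}.$$
Substituting into \eqref{eq:grow} gives
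$$\gk\dim A_j\ge a\dim A_{j-1}+(2a-1)J\ge\gk(\dim A_{j-1}+J).$$
Hence $\dim A_J\ge J^2\ge n$. But then $U\cap A_J=U$ has dimension $p\ge3J$, a contradiction.

Given $U$ and the matrices $K^{(j)}$, the space $F_{p-1}$ is a uniform hyperplane of $U$. If $\dim(U\cap A_J)\ge J$, it contains $U\cap A_J$ with probability at most $q^{-J}$. When it does not,
$$F_p=F_{p-1}+(U\cap A_J)\subset\cl(F_{p-1}+S_J),$$
by the definition of $A_J$. This proves the assertion for the fixed $p$.

Finally, $n(J+1)q^{-J}\le J^2(J+1)2^{-J}<1$ for $J\ge11$. So there is an outcome in which $F_{p-1}+S_J$ determines $F_p$ for all $p\ge p_0$. Then $F_{p_0-1}+S_J$ determines $\fq^n$, and
$$h(\fq^n)\le p_0-1+aJ\le(1-\gk/a)n+(a+3)J.$$
Since $a+3\le N+2$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Theorem \ref{th:general} with $N=\gk+2\gd-1$ shows that $\rho=0$ at this length, and hence at every smaller one. Theorems \ref{th:upper} and \ref{th:conc} give the equality in \eqref{eq:main2}. The first inequality holds by definition, and the second follows from Theorem \ref{th:general}. Theorem \ref{th:upper} and Corollary \ref{cor:direct} give \eqref{eq:main1}.
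\end{proof}

Solving for $N$ gives the result in terms of length.

\begin{corollary}\label{cor:length}
Let $0<r<1$. Let $N(r)$ be the least $N$ with $\rho(\gk,\gd,N)\ge r$, and let $N^c(r)$ be the least $N$ with $\rho^c(\gk,\gd,N)\ge r$. Then
$$\frac{\gk}{1-r}+2\gd-1\;\le\;N(r)\;\le\;N^c(r)\;=\;\left\lceil\frac{\gk+2\gd-1}{1-r}\right\rceil.$$
\end{corollary}

\begin{remark}
Suppose that the rate $r=k/N$ in Theorem \ref{th:upper} is less than $1/(2\gd)$. Then
$$\rho(\gk,\gd,N-1)\le\frac{k-1}{N-2\gd}<\frac kN.$$
So $N(r)=N$, and at these rates the construction has optimal length among all ECICs, concatenated or not.
\end{remark}

For $\FF_{q^t}$-linear message spaces the greedy argument gives a further bound, which is stronger than Theorem \ref{th:general} when $2\gd>\gk$. At asymptotic rate $r$ it reads $N\ge\gk-1+2\gd/(1-r)$. For such spaces, therefore, the coefficient of $\gd$ in the $\gk$-bound is also best possible.

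\begin{proposition}\label{prop:linear}
Let $N\ge\gk+2\gd$, and let $\cM$ be $\FF_{q^t}$-linear with $\cN_\cM(\gk,\gd)\le N$. Then
$$\frac{\log_q|\cM|}{t}\le\left(1-\frac{2\gd}{N-\gk+1}\right)n+(\gk-1)(1+\gk\ln n).$$
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:chain} with $U_0=0$ and with matrices $L_K$ protecting $K$. A step of type (b) adds $j\le N-\gk+1$ dimensions. By Lemma \ref{lem:local}(iii), it increases $h$ by at most $j-2\gd\le(1-2\gd/(N-\gk+1))j$. A step of type (a) increases $h$ by at most $1$, and a step of type (c) does not increase it. Summing gives the bound.
\end{proof}

\section{Conclusions}

When the sender can only combine whole packets over $\fq$, and the message space is fixed in advance, the rank-metric $\gk$-bound depends on the rate of that space. As the number of packets grows, the length $\gk+2\gd$ is available precisely up to rate $1/(\gk+2\gd)$. At rate $r$, the best worst-case length of concatenated codes is $\lceil(\gk+2\gd-1)/(1-r)\rceil$, and other $\fq$-linear ECICs can save at most an amount independent of $\gk$. We have not determined whether they can save anything, that is, whether $\rho(\gk,\gd,N)=\rho^c(\gk,\gd,N)$ for all $N>\gk+2\gd$. Our construction also needs packets of length $t\ge N$, and the optimal trade-off for shorter packets remains open.

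\end{document}
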